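\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hk}{\hat{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{PAC-Bayesian bounds for stochastic LTI systems\\ with unknown dynamics and heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
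\maketitle

\begin{abstract}
We prove a PAC-Bayesian error bound for stochastic LTI state-space models that needs no knowledge of the system and almost none of the noise distribution. The bound is computed from one trajectory and from a bound $\chi$ on a standardized noise moment of order $q\in(2,4]$. The noise may be discrete or heavy-tailed. For $N$ samples, confidence $1-\delta$ and a posterior of bounded divergence, the certified gap is of order $\chi^{2/q}(\ln(1/\delta)/N)^{1-2/q}+1/(N\delta^2)$. We show that both terms are necessary. For Gaussian data, a refinement is asymptotically as tight as the PAC-Bayesian inequality evaluated exactly with the true system.
\end{abstract}

\section{Introduction}
This paper is about certifying the prediction error of a model learned from one trajectory of a stochastic linear time-invariant (LTI) system, when the dynamics and the noise distribution are both unknown.

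As is usual in system identification \cite{Ljung}, a model is a predictor of the next output from earlier ones. Its \emph{empirical loss} is its average squared error on the data, and its \emph{generalization error} is its mean squared error in steady state. A PAC-Bayesian inequality \cite{Alquier,Germain} bounds the difference of the two, averaged over a posterior on models. The bound has three parts: the divergence of the posterior from a prior, a confidence term, and a logarithmic moment generating function $\Psi$. The learner knows the first two. The third depends on the law of the data.

Eringis et al.\ \cite{Source}, building on \cite{Shalaeva}, bounded $\Psi$ for Gaussian LTI systems. Their error bound does not in general vanish as the sample size $N$ grows, and it is evaluated using the matrices of the true system. Later work obtained convergence, for bounded noise in \cite{Eringis23} and through R\'enyi divergences in \cite{Eringis24}. The closest result is that of Petreczky, Al Ahdab and Leth \cite{Petreczky26}. For quadratic loss and sub-Gaussian noise they obtain the rate $(\ln N)^{3/2}/\sqrt N$. All these bounds contain constants of the data generator, such as the $\ell_1$ norm of its impulse response and the size of its noise.

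For fully observed Markov chains, the analogous constants can be estimated from the data \cite{Hsu}. Karagulyan and Alquier \cite{Karagulyan} use this idea to obtain empirical PAC-Bayesian bounds with bounded losses, for finite chains and Gaussian autoregressions. Our setting has three further difficulties. A slow mode of the hidden state may happen to be nearly inactive during the whole experiment. The noise need not have a density, so the probability of this event cannot be controlled by a density bound. Finally, the loss may have infinite variance.

We prove the following.
\begin{enumerate}
\item A bound on $\Psi$ computed from the Hankel matrix of the data (Theorem \ref{thm:main}). The only prior information is a scale-free moment bound of some order $q>2$ on the noise. The required sample size does not depend on the system.
\item The resulting error bound has the optimal order in $N$, in the confidence level and in the moment bound, with no extra logarithmic factor (Theorems \ref{thm:rate} and \ref{thm:lower}). With four moments and fixed confidence the rate is $1/\sqrt N$. This improves the rate of \cite{Petreczky26}, under a weaker noise assumption and without system constants.
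\item In the Gaussian setting of \cite{Source}, a refined data-driven bound whose ratio to the exact value of $\Psi$ tends to one (Theorem \ref{thm:gauss}).
\end{enumerate}
We treat only the quadratic loss and upper bounds on the generalization error, whereas \cite{Petreczky26} also covers Lipschitz losses and the reverse inequality. Our numerical constants are large and have not been optimized.

The main observation is that an average over sliding windows gives each noise sample a share $O(1/N)$ of its mean, whatever the system is. The lower tail of such an average is therefore governed by the characteristic function of the noise near the origin, where all distributions look Gaussian. The use of characteristic functions for small-ball estimates goes back to Esseen \cite{Esseen}. It is known that lower tails of sample covariances need few moments for independent data \cite{Oliveira}, and they were studied for causal Gaussian processes in \cite{Ziemann}. Other borrowed ideas are credited where they are used.

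Section \ref{sec:setup} describes the learning problem. Section \ref{sec:main} contains the bound and its discussion, Section \ref{sec:example} an example, and Section \ref{sec:concl} the conclusions. The remaining proofs are in the Appendix.

\section{PAC-Bayesian learning for linear dynamical systems}
\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $x_+=\max\{x,0\}$. Scalar functions act on symmetric matrices through their eigenvalues.

\subsection{The learning problem}
Let $\y(t)\in\reals^p$, $t\in\mathbb Z$, be a stationary, zero-mean, square-integrable process. The data are $\y(0),\dots,\y(N)$ with $N\ge1$, and we put $n=N+1$.

\begin{Definition}[Model]
A model $f$ is a sequence of $p\times p$ matrices $M_1,M_2,\dots$ with $\sum_k\|M_k\|<\infty$. With $W_0=I$ and $W_k=-M_k$, its prediction errors from the finite and the infinite past are
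\[
\z_f(t\mid0)=\sum_{k=0}^{t}W_k\y(t-k),\qquad \z_f(t)=\sum_{k=0}^{\infty}W_k\y(t-k).
\]
Its empirical loss and its generalization error are
\[
\hL(f)=\frac1N\sum_{t=1}^N\|\z_f(t\mid0)\|^2,\qquad \cL(f)=\bE\|\z_f(t)\|^2 .
\]
\end{Definition}

The state-space models of \cite{Source} have $M_k=\hat C(\hat A-\hat K\hat C)^{k-1}\hat K$, with $\hat A$ and $\hat A-\hat K\hat C$ stable. We use two constants, which depend on the model and not on the data generator:
\[
G(f)=\sum_{k\ge0}\|W_k\|,\qquad D(f)=\sum_{k\ge1}\min\{k,N\}\|W_k\|.
\]
A set $\mathcal F$ of models is \emph{uniformly stable} if $\sup_{f\in\mathcal F}\sum_k k\|W_k\|<\infty$. A compact, continuously parametrized set of the state-space models above has this property.

Let $\Gamma_l$ be the covariance matrix of the stacked vector $(\y(0),\dots,\y(l-1))$. Let $T_f$ be the matrix mapping the stacked data to $(\z_f(t\mid0))_{t=1}^N$, and let $Q_f=T_f\Gamma_nT_f^T$. Since $T_f$ is a sum of block shifts with coefficients $W_k$, we have $\|T_f\|\le G(f)$.

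\subsection{PAC-Bayesian framework}
Let $\mathcal F$ be a measurably parametrized set of models, and let $\pi$ be a prior on it that does not depend on the data. For $\lambda>0$ define
\[
\psi(f)=\ln\bE\, e^{\lambda(\cL(f)-\hL(f))},\qquad \Psi_\pi(\lambda,N)=\ln E_{f\sim\pi}e^{\psi(f)}.
\]

\begin{Theorem}[\cite{Alquier,Germain}]\label{thm:general}
Let $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior $\hat\rho$ satisfies
\begin{equation}\label{eq:pac}
E_{f\sim\hat\rho}\cL(f)\le E_{f\sim\hat\rho}\hL(f)+\frac1\lambda\Big[KL(\hat\rho\|\pi)+\ln\frac1\delta+\Psi_\pi(\lambda,N)\Big].
\end{equation}
\end{Theorem}

For Gaussian LTI data, the main theorem of \cite{Source} states that
\begin{equation}\label{eq:old}
\Psi_\pi(\lambda,N)\le u_\pi(\lambda,N):=\ln E_{f\sim\pi}\frac{e^{\lambda\cL(f)}}{(1+2\lambda\rho_N(f)/N)^{pN/2}},
\end{equation}
where $\rho_N(f)$ is the smallest eigenvalue of $Q_f$. We shall replace $u_\pi$ by a function of the data.

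\section{Data-driven PAC-Bayesian bound for stochastic LTI systems}
\label{sec:main}

\begin{Assumption}\label{ass}
We have $\y(t)=\sum_{k\ge0}H_k\bv(t-k)$ with $\sum_k\|H_k\|_F^2<\infty$. The noise $\bv(t)\in\reals^{n_v}$ is i.i.d.\ with zero mean and identity covariance. For known $q\in(2,4]$ and $\chi\ge1$,
\[
\bE|a^T\bv(t)|^q\le\chi\|a\|^q\qquad\text{for all }a\in\reals^{n_v}.
\]
The matrices $H_k$, the dimension $n_v$ and the law of $\bv$ are unknown.
\end{Assumption}

An \emph{LTI system} $\x(t+1)=A\x(t)+B\bv(t)$, $\y(t)=C\x(t)+H_0\bv(t)$, with $A$ stable, is the case $H_k=CA^{k-1}B$ for $k\ge1$. The identity covariance is only a normalization, as the scale of the noise can be absorbed in $H_k$. For $q=4$, the number $\chi$ bounds the kurtosis, and Gaussian noise has $\chi=3$. We do not assume minimality, coercivity, or that $\mathcal F$ contains the optimal predictor. Throughout, $\alpha=q/2-1\in(0,1]$.

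The bound uses windows of half the length of the record. Let $m=\lceil n/2\rceil$ and $m'=n-m+1$, so that $m\le N$ and $m'\ge n/2$. Let $Y_t$ be the stacked vector $(\y(t),\dots,\y(t+m-1))$, and put
\[
\hS=\frac1{m'}\sum_{t=0}^{m'-1}Y_tY_t^T,\qquad
d_t(\omega)=\frac1{\sqrt m}\sum_{k=0}^{m-1}\y(t+k)e^{-i\omega k},\qquad
\hat J=\max_{|\sin\omega|\le 90/m}\ \frac1{m'}\sum_{t=0}^{m'-1}\|d_t(\omega)\|^2 .
\]
Thus $\hS$ is the normalized Gram matrix of a block Hankel matrix of the data. The number $\hat J$ is the peak of Welch's averaged periodogram \cite{Welch} near the zero and Nyquist frequencies. For a second confidence parameter $\eta$, define
\[
\hat V=\frac{\|\hS\|_F^2}{m},\qquad
\hk=\max\Big\{\frac{\hat J}{\eta^2},\frac{\|\hS\|}{\eta^{3/2}}\Big\},\qquad
\hat\sigma=2\sqrt{p\hat V}+\frac{320\,\hk}{m}.
\]

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\eta\in(0,1/4]$. Suppose that the noise is Gaussian, or that
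\begin{equation}\label{eq:size}
\frac{n}{\ln n}\ge\frac{480\,(8\chi)^{1/\alpha}}{\eta^2}.
\end{equation}
With $s=\lambda/N$, $G=G(f)$ and $D=D(f)$, define
\begin{equation}\label{eq:eps}
\hat\varepsilon(f)=1152\,G^4\hat V s+24\chi\,(G^2\hat\sigma)^{q/2}s^{\alpha}+\frac{1280\,G^2\hk+2GD\hat\sigma}{N}.
\end{equation}
Then, with probability at least $1-2\eta$, for all $\lambda>0$ and all priors $\pi$,
\[
\Psi_\pi(\lambda,N)\le\hat u_\pi(\lambda,N):=\ln E_{f\sim\pi}e^{\lambda\hat\varepsilon(f)}.
\]
Consequently, for fixed $\lambda$, $\pi$ and $\delta$, with probability at least $1-\delta-2\eta$, every posterior $\hat\rho$ satisfies
\begin{equation}\label{eq:new}
E_{f\sim\hat\rho}\cL(f)\le E_{f\sim\hat\rho}\hL(f)+\frac1\lambda\Big[KL(\hat\rho\|\pi)+\ln\frac1\delta+\hat u_\pi(\lambda,N)\Big].
\end{equation}
\end{Theorem}

The proof rests on two lemmas. The first bounds the Laplace transform of a quadratic form in the noise. It allows one part of the covariance to be charged by its trace alone.

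\begin{lemma}\label{lem:laplace}
Let $\bv$ be as in Assumption \ref{ass}, and let $Z=\sum_{j\in\mathbb Z}R_j\bv(j)$ be a finite-dimensional vector with $\sum_j\|R_j\|_F^2<\infty$. Suppose its covariance satisfies $Q\preceq Q_1+Q_2$ with $Q_1,Q_2\succeq0$. Then
\[
\ln\bE\, e^{\tr Q-\|Z\|^2}\le36\|Q_1\|_F^2+\tr Q_2+24\chi\sum_j\|R_j\|_F^q .
\]
\end{lemma}

The second lemma certifies such a splitting from the data. The matrix $\Lambda_2$ holds the few strong modes that the sample may have underrepresented.

\begin{lemma}\label{lem:cov}
Under the hypotheses of Theorem \ref{thm:main}, there are deterministic $\Lambda_1,\Lambda_2\succeq0$ with $\Gamma_n\preceq\Lambda_1+\Lambda_2$ such that, with probability at least $1-2\eta$,
\[
\|\Lambda_1\|_F^2\le32N\hat V,\qquad \tr\Lambda_2\le1280\,\hk,\qquad \|\Gamma_n\|\le80\,\hk,\qquad \bE\|\y(0)\|^2\le\hat\sigma .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
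Put $\sigma=\bE\|\y(0)\|^2=\sum_k\|H_k\|_F^2$. Both $\z_f(t)$ and $\z_f(t\mid0)$ have $L^2$ norm at most $G\sqrt\sigma$. Their difference has $L^2$ norm at most $\sqrt\sigma\sum_{k>t}\|W_k\|$. Summing over $t=1,\dots,N$ gives
\begin{equation}\label{eq:bias}
|N\cL(f)-\tr Q_f|\le2GD\sigma .
\end{equation}

Let $Z=\sqrt s\,(\z_f(t\mid0))_{t=1}^N$, so that $\|Z\|^2=\lambda\hL(f)$ and $Q=sQ_f$. Its coefficients are $R_j=\sqrt s\,T_f(H_{t-j})_{t=0}^N$, where $H_k=0$ for $k<0$. Hence $\|R_j\|_F^2\le sG^2\sigma$. Also $\sum_j\|R_j\|_F^2=s\tr Q_f\le NsG^2\sigma$. Therefore
\[
\sum_j\|R_j\|_F^q\le N(sG^2\sigma)^{q/2}=\lambda(G^2\sigma)^{q/2}s^\alpha .
\]
Apply Lemma \ref{lem:laplace} with $Q_i=sT_f\Lambda_iT_f^T$, and use \eqref{eq:bias}:
\[
\psi(f)\le36s^2G^4\|\Lambda_1\|_F^2+sG^2\tr\Lambda_2+24\chi\lambda(G^2\sigma)^{q/2}s^\alpha+2sGD\sigma .
\]
This inequality is deterministic. On the event of Lemma \ref{lem:cov}, which does not involve $f$ or $\lambda$, its right-hand side is at most $\lambda\hat\varepsilon(f)$. Exponentiating and integrating over $\pi$ proves the first claim. A union bound with Theorem \ref{thm:general} proves \eqref{eq:new}.
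\end{proof}

\begin{Remark}[Inputs]
The proof does not use that $W_0=I$ or that the $W_k$ are square. The theorem therefore covers systems with inputs in the formulation of \cite{Petreczky26}: let $\y$ be the joint output-input process, and let $(W_k)$ be the filter producing the prediction error.
\end{Remark}

\subsection{Discussion of the error bound}

\paragraph{Rate of convergence}
The bound is random, so we describe its size in probability.

\begin{Theorem}\label{thm:rate}
Let $\y$ be the output of an LTI system satisfying Assumption \ref{ass}, and let $\mathcal F$ be uniformly stable. Let $\eta=\delta\le1/4$ satisfy \eqref{eq:size}, let $\ln(1/\delta)\le x\le N$, and take $\lambda=N(x/(\chi N))^{2/q}$. Then, uniformly over posteriors with $KL(\hat\rho\|\pi)\le x$, the last term of \eqref{eq:new} is
\begin{equation}\label{eq:rate}
O_{\bP}\Big(\chi^{2/q}\Big(\frac xN\Big)^{1-2/q}+\frac1{N\delta^2}\Big).
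\end{equation}
The implied constants depend on the system and on $\mathcal F$, but not on $N,\delta,x,q,\chi$.
\end{Theorem}

The choice of $\lambda$ uses no system constant. For $q=4$, fixed $\chi$ and $\delta\ge N^{-1/4}$, the rate is $\sqrt{x/N}$, the usual PAC-Bayesian rate for bounded losses and independent data.

\paragraph{Optimality}
Neither term of \eqref{eq:rate} can be reduced by another method. This holds even for a single model, and even if the data in fact come from a fixed Gaussian system.

\begin{Theorem}\label{thm:lower}
Let $\bP_0$ be the law of the output of a Gaussian LTI system with $\Gamma_l\succeq\phi I$ for all $l$ and some $\phi>0$. Let $f$ be a model with $\bar W=\sum_kW_k\ne0$, and let $\cL_0(f)$ be its generalization error under $\bP_0$. There is $c>0$, depending only on this system and on $f$, with the following property.

Let $N\ge1$, $\delta\in(0,1/8]$, $q\in(2,4]$ and $\chi\ge4$. Let $U$ be a measurable function of the data such that $\bP(\cL(f)\le U)\ge1-\delta$ for every LTI system satisfying Assumption \ref{ass}. Then, with $\bP_0$-probability at least $1/2$,
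\[
U-\cL_0(f)\ge c\Big(\min\Big\{1,\chi^{2/q}\Big(\frac{\ln(1/\delta)}{N}\Big)^{1-2/q}\Big\}+\frac1{N\delta^2}\Big).
\]
\end{Theorem}

The condition on $\bP_0$ holds when the spectral density is bounded away from zero. The condition on $f$ holds for every state-space model of \cite{Source}, since $\det\bar W=\det(I-\hat A)/\det(I-\hat A+\hat K\hat C)\neq0$.

Under $\bP_0$ we have $\hL(f)-\cL_0(f)=O_\bP(N^{-1/2})$. Hence \eqref{eq:new}, with $\mathcal F=\{f\}$ and both confidence parameters equal to $\delta/3$, attains this lower bound up to a constant whenever \eqref{eq:size} holds. Theorem \ref{thm:lower} also shows that a small gap is impossible unless $N\delta^2$ is large. The dependence of \eqref{eq:size} on $\eta$ is thus necessary up to a logarithm. We make no optimality claim about the dependence on the divergence.

\paragraph{Asymptotic exactness for Gaussian data}
If the noise is known to be Gaussian, as in \cite{Source}, the constant factors can be removed from the leading term. We surround a banded covariance estimate (cf.\ \cite{XiaoWu}) by a confidence ball whose radius is itself estimated, in the spirit of \cite{Robins}.

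For $|k|<n$ let $c_k=n^{-1}\sum_t\y(t+k)\y(t)^T$, where the sum is over the observed pairs. Let $b=\lfloor n^{1/4}\rfloor$. Let $\tilde\Gamma$ be the $pn\times pn$ matrix whose $(i,j)$ block is $c_{i-j}$ if $|i-j|\le b$, and zero otherwise. Write $\|X\|_\circ^2=\|X\|_F^2+(\tr X)^2$, and set
\begin{gather*}
S=\sum_{|k|<n}\|c_k\|_F^2,\qquad S_b=\sum_{|k|\le b}\|c_k\|_\circ^2,\qquad \bar\kappa=80\,\hk,\qquad \hat e=2p\bar\kappa\sqrt{\frac{2b+1}{n\eta}},\\
\hat t=\Big(S-S_b+2\hat e\sqrt{S_b}+\frac{16p^2\bar\kappa^2}{\sqrt{n\eta}}\Big)_+,\qquad \hat r^2=4\hat e^2+\bar\kappa\sqrt{2p\hat t},\\
\hat\psi(f)=s^2\Big(\|T_f\tilde\Gamma T_f^T\|_F+G^2\sqrt n\,\hat r\Big)^2+2sGD\hat\sigma,\qquad \hat u^*_\pi(\lambda,N)=\ln E_{f\sim\pi}e^{\hat\psi(f)} .
\end{gather*}

\begin{Theorem}\label{thm:gauss}
Let Assumption \ref{ass} hold with Gaussian noise.
\begin{enumerate}
\item For every $N\ge1$ and $\eta\in(0,1/4]$, with probability at least $1-4\eta$, we have $\Psi_\pi(\lambda,N)\le\hat u^*_\pi(\lambda,N)$ for all $\lambda$ and $\pi$.
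\item Let $\y\not\equiv0$ be the output of an LTI system, and let $\mathcal F$ be uniformly stable. If $\eta=1/\ln N$, $\lambda\to\infty$ and $\lambda/N\to0$, then $\hat u^*_\pi(\lambda,N)/\Psi_\pi(\lambda,N)\to1$ in probability.
\end{enumerate}
\end{Theorem}

In this regime, no upper bound on $\Psi_\pi$ can improve on $\hat u^*_\pi$ by a constant factor, even if it uses the true system.

\subsection{Computing $\hat u_\pi(\lambda,N)$}
The statistics $\hat V$, $\hk$ and $\hat\sigma$ are computed once and serve all models. Every quantity in \eqref{eq:eps} may be replaced by an upper bound. For example, $\hat J\le p\|\hS\|$ avoids the maximization over frequencies, at the cost of a factor $\ln N$ in the second term of \eqref{eq:rate}. If $\|M_k\|\le C_0r^{k-1}$ on $\mathcal F$ for some $r<1$, then $G\le1+C_0/(1-r)$ and $D\le C_0/(1-r)^2$. With these values no integration over the prior is needed. Since $\hat u_\pi$ does not involve $\hat\rho$, the right-hand side of \eqref{eq:new} is minimized by the Gibbs posterior $\hat\rho\propto\pi e^{-\lambda\hL}$.

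\section{Illustrative Example}
\label{sec:example}
Let $\y(t)=a\y(t-1)+\bv(t)$ be scalar, with $0<|a|<1$. Consider the predictors $\theta\y(t-1)$, with a uniform prior on $\theta\in(-1,1)$. The prediction error is $\bv(t)+(a-\theta)\y(t-1)$. It has variance $\cL(\theta)$ and autocovariance $a^{k-1}r(\theta)$ at lag $k\ge1$, where
\[
\cL(\theta)=1+\frac{(a-\theta)^2}{1-a^2},\qquad r(\theta)=\frac{(a-\theta)(1-a\theta)}{1-a^2}.
\]

The bound \eqref{eq:old} requires Gaussian noise and the value of $a$. For $N\ge2$, a $2\times2$ principal submatrix of $Q_f$ shows that $\rho_N\le\cL-|r|$. From $\ln(1+x)\le x$ and Jensen's inequality,
\[
\frac{u_\pi(\lambda,N)}\lambda\ge E_{\theta\sim\pi}|r(\theta)|>0\qquad\text{for all }\lambda>0,\ N\ge2 .
\]

For Theorem \ref{thm:main} we have $G\le2$ and $D\le1$. Take $q=4$, $\chi=9$, $\lambda=\sqrt N$ and a fixed $\eta$. Once \eqref{eq:size} holds, a single formula is valid for every $a$ and every noise with kurtosis at most $9$. This includes Gaussian noise, random signs, and Student noise with five degrees of freedom. In each case $\hat u_\pi/\lambda=O_\bP(N^{-1/2})$.

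For Gaussian noise, $\lambda=\sqrt N$ and $\eta=1/\ln N$, the proof of Theorem \ref{thm:gauss} shows that $\hat u^*_\pi$ and $\Psi_\pi$ have the same limit,
\[
\ln E_{\theta\sim\pi}\exp\Big(\cL(\theta)^2+\frac{2r(\theta)^2}{1-a^2}\Big).
\]

\section{Conclusions and future work}
\label{sec:concl}
A standardized moment of the noise, of any order above two, suffices for a PAC-Bayesian bound that is computable from one trajectory of an arbitrary stable LTI system. The optimal rate consists of a term due to the tails of the noise and a term $1/(N\delta^2)$ due to slow hidden modes. Open problems are to reduce the numerical constants, to remove the logarithm in \eqref{eq:size}, and to treat nonlinear predictors such as recurrent networks.

\appendices
\section{Proofs}
We use two standard facts. The first is the Poincar\'e inequality \cite{BL}. If a probability density is proportional to $e^{-V}$ and $V(x)-c\|x\|^2/2$ is convex for some $c>0$, then $\Var F\le c^{-1}\bE\|\nabla F\|^2$ for locally Lipschitz $F$.

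The second concerns a nonzero centered Gaussian vector $u$ with $\mu=\bE\|u\|^2$. The variable $\|u\|^2/\mu$ is a convex combination of squared standard normal variables, so Jensen's inequality gives
\begin{equation}\label{eq:gmom}
\bE\|u\|^4\le3\mu^2,\qquad \bE\|u\|^6\le15\mu^3,\qquad \bE\, e^{\|u\|^2/(4\mu)}\le\sqrt2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
\emph{Step 1: the characteristic function.} Let $\varphi$ be the characteristic function of $\bv(0)$, so that $|\varphi(u)|^2=\bE\cos(u^T(\bv(0)-\bv(1)))$. For real $x$,
\[
\cos x-1+\frac{x^2}2\le\frac{x^2}2\min\Big\{1,\frac{x^2}{12}\Big\}\le\frac{|x|^q}{2\cdot12^\alpha}.
\]
Since $\bE|u^T(\bv(0)-\bv(1))|^q\le4^{1+\alpha}\chi\|u\|^q$, we get $|\varphi(u)|^2\le1-\|u\|^2+2\chi\|u\|^q$. Together with $|\varphi|\le1$, this gives
\begin{equation}\label{eq:cf}
|\varphi(u)|\le\exp\Big(-\tfrac12\|u\|^2\big(1-2\chi\|u\|^{2\alpha}\big)_+\Big).
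\end{equation}
Let $g$ be a standard Gaussian vector independent of $Z$. For $t>0$ we have $e^{-t\|Z\|^2}=\bE_g e^{i\sqrt{2t}\,g^TZ}$, and hence
\begin{equation}\label{eq:lin}
\bE\, e^{-t\|Z\|^2}\le\bE_g\prod_j\big|\varphi(\sqrt{2t}\,R_j^Tg)\big| .
\end{equation}

\emph{Step 2: a smooth exponent.} Put $x=2\chi\|u\|^{2\alpha}$ and $\zeta(u)=\frac12\|u\|^2(1-x)_+^2$. Then
\[
|\varphi|\le e^{-\zeta},\qquad \zeta(u)\ge\tfrac12\|u\|^2-2\chi\|u\|^q .
\]
The function $\zeta$ is even and continuously differentiable. Its Hessian vanishes for $x>1$. For $0<x<1$, the tangential and radial eigenvalues of the Hessian are
\[
\tau(x)=(1-x)(1-(1+2\alpha)x)\qquad\text{and}\qquad\tau(x)+2\alpha x\tau'(x).
\]
Here $-1/3\le\tau\le1$, and $x\tau'(x)\ge-(1+\alpha)^2/(2+4\alpha)\ge-2/3$. The radial eigenvalue is convex in $x$, with endpoint values $1$ and $4\alpha^2$. Thus $\nabla\zeta$ is Lipschitz, and $-2I\preceq\nabla^2\zeta\preceq4I$ almost everywhere.

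\emph{Step 3: concentration in $g$.} Let $Q'=\min\{Q,1/72\}$. Choose a symmetric contraction $O$ with $OQO=Q'$. Put $u_j=\sqrt2R_j^TOg$ and $F(g)=\sum_j\zeta(u_j)$. Since $\|OZ\|\le\|Z\|$, inequality \eqref{eq:lin} applied to $OZ$ gives $\bE e^{-\|Z\|^2}\le\bE e^{-F}$. By \eqref{eq:gmom} and $q\le4$, we have $\bE\|u_j\|^q\le12\|R_j\|_F^q$. Hence
\[
\bE F\ge\tr Q'-24\chi\sum_j\|R_j\|_F^q .
\]
By Step 2, $-4Q'\preceq\nabla^2F\preceq8Q'$. Therefore $\tr[(8Q'-\nabla^2F)(8Q'+\nabla^2F)]\ge0$, that is, $\|\nabla^2F\|_F\le8\|Q'\|_F$.

For $t\in[0,1]$, let $\bE_t$ and $\Var_t$ refer to the density proportional to $e^{-tF(g)-\|g\|^2/2}$. This density is even and satisfies the Poincar\'e inequality with $c=1-4/72=17/18$. As $\nabla F$ is odd, $\bE_t\nabla F=0$. We can thus apply the Poincar\'e inequality to $F$ and then to each of its partial derivatives, as in second-order concentration \cite{Bobkov}:
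\[
\Var_tF\le\big(\tfrac{18}{17}\big)^2\,\bE_t\|\nabla^2F\|_F^2\le72\|Q'\|_F^2 .
\]
Since $\ln\bE e^{-F}=-\bE F+\int_0^1(1-t)\Var_tF\,dt$, we obtain
\[
\ln\bE\, e^{\tr Q-\|Z\|^2}\le\tr(Q-Q')+36\|Q'\|_F^2+24\chi\sum_j\|R_j\|_F^q .
\]

\emph{Step 4: the splitting.} We have $0\preceq72Q'\preceq I$ and $72Q'(Q-Q')=Q-Q'$. Hence
\begin{align*}
\tr(Q-Q')+36\|Q'\|_F^2&=72\tr(Q'Q)-36\|Q'\|_F^2\\
&\le\tr Q_2+72\|Q'\|_F\|Q_1\|_F-36\|Q'\|_F^2\le\tr Q_2+36\|Q_1\|_F^2 .\qedhere
\end{align*}
\end{proof}

The proof of Lemma \ref{lem:cov} needs two auxiliary results. The first shows that sliding-window statistics obey Gaussian-type small-ball estimates, even for discrete noise.

\begin{lemma}\label{lem:ball}
Assume the hypotheses of Theorem \ref{thm:main}. Let $P\succeq0$ be deterministic, with $\mu=\tr(P\Gamma_m)>0$. There are $w_1\ge w_2\ge\dots\ge0$ with $\sum_iw_i=1$ such that:
\begin{enumerate}
\item[(a)] for every $k$, $\mu(w_1+\dots+w_k)$ is at most the sum of the $k$ largest eigenvalues of $P^{1/2}\Gamma_mP^{1/2}$;
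\item[(b)] for all $\epsilon>0$ and $0<T\le6/\eta^2$,
\[
\bP\big(\tr(P\hS)\le\epsilon\mu\big)\le e^{T\epsilon}\Big(\prod_i\big(1+\tfrac32Tw_i\big)^{-1/2}+\frac{\eta^8}{256}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=(m')^{-1/2}(P^{1/2}Y_t)_{t=0}^{m'-1}=\sum_jR_j\bv(j)$. Then $\|Z\|^2=\tr(P\hS)$ has mean $\mu$. Let $\mu w_i$ be the eigenvalues of the covariance of $Z$.

Write $P^{1/2}Y_t=\sum_jB_{j-t}\bv(j)$, and let $\mathcal B_t$ be the operator on square-summable sequences with blocks $(B_{j-t})_j$. The nonzero $\mu w_i$ are the nonzero eigenvalues of $(m')^{-1}\sum_t\mathcal B_t^T\mathcal B_t$. Each $\mathcal B_t\mathcal B_t^T$ equals $P^{1/2}\Gamma_mP^{1/2}$. The sum of the $k$ largest eigenvalues is a convex function, which proves (a). Moreover,
\begin{equation}\label{eq:spread}
\|R_j\|_F^2=\frac1{m'}\sum_{t=0}^{m'-1}\|B_{j-t}\|_F^2\le\frac{\mu}{m'}\le\frac{2\mu}n .
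\end{equation}

By Markov's inequality, it suffices for (b) to bound $\bE e^{-T\|Z\|^2/\mu}$ by the expression in parentheses. For Gaussian noise this expectation equals $\prod_i(1+2Tw_i)^{-1/2}$, and we are done.

Otherwise \eqref{eq:size} holds. Put $r_0=(8\chi)^{-1/\alpha}$ and $u_j=\sqrt{2T/\mu}\,R_j^Tg$. By \eqref{eq:cf}, $|\varphi(u)|\le e^{-3\|u\|^2/8}$ whenever $\|u\|^2\le r_0$. Hence \eqref{eq:lin} gives
\[
\bE\, e^{-T\|Z\|^2/\mu}\le\bE\, e^{-\frac38\sum_j\|u_j\|^2}+\sum_j\bP(\|u_j\|^2>r_0).
\]
The first term equals $\prod_i(1+\frac32Tw_i)^{-1/2}$. For the second, let $\mu_j=\bE\|u_j\|^2$. Then $\sum_j\mu_j=2T$, and $\mu_j\le4T/n$ by \eqref{eq:spread}. Condition \eqref{eq:size} gives $r_0n\ge80T\ln n$, so $4T/n\le r_0/4$. The function $y\mapsto y^{-1}e^{-r_0/(4y)}$ increases on $(0,r_0/4]$. By \eqref{eq:gmom}, the second term is therefore at most
\[
\sqrt2\sum_{j:\mu_j>0}e^{-r_0/(4\mu_j)}\le\frac n{\sqrt2}\,e^{-r_0n/(16T)}\le n^{-4}\le\frac{\eta^8}{256},
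\]
where the last step uses $n\ge4/\eta^2$.
\end{proof}

The second result locates the largest eigenvalue of $\Gamma_m$ at a single frequency. Away from the zero and Nyquist frequencies, the corresponding Fourier coefficient has two real degrees of freedom. This is what keeps a factor $\ln N$ out of the term $1/(N\delta^2)$.

\begin{lemma}\label{lem:peak}
Let $\kappa$ be the maximum of $\bE|a^*d_0(\omega)|^2$ over real $\omega$ and unit vectors $a\in\mathbb C^p$. Then $\|\Gamma_m\|\le2\kappa$. If a maximizer $(\omega,a)$ has $|\sin\omega|>90/m$, then the covariance matrix of the real and imaginary parts of $a^*d_0(\omega)$ has norm at most $3\kappa/4$.
\end{lemma}

\begin{proof}
Let $\gamma_k=\bE[\y(t+k)\y(t)^T]$, and let $\Gamma'$ have blocks $(1-|i-j|/m)\gamma_{i-j}$ for $0\le i,j<m$. These blocks are the Fourier coefficients of $\bE[d_0(\omega)d_0(\omega)^*]$, so $\|\Gamma'\|\le\kappa$.

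Draw $t_0$ uniformly from $\{0,\dots,m-1\}$, independently of $\y$, and change the sign of $\y(i)$ for $i<t_0$. The signs at $i$ and $j$ differ with probability $|i-j|/m$. The resulting vector thus has covariance $2\Gamma'-\Gamma_m$. Hence $\Gamma_m\preceq2\Gamma'$, which proves the first claim.

For the second claim, let $\omega_0\in(90/m,\pi/2]$ be the distance from $\omega$ to $\pi\mathbb Z$, and let $l=\lceil\pi/(3\omega_0)\rceil$. Then $l\omega_0\in[\pi/3,2\pi/3]$, so $|\sin l\omega|\ge\sqrt3/2$ and $l/m\le\pi/135$. Put $\xi=a^*d_0(\omega)$ and $\xi'=e^{-i\omega l}a^*d_l(\omega)$. They differ by two boundary sums of $l$ terms each, so
\[
(\bE|\xi'-\xi|^2)^{1/2}\le2\sqrt{l\|\Gamma_m\|/m}\le2\sqrt{2l\kappa/m}.
\]
By stationarity, $\bE\xi'^2=e^{-2i\omega l}\bE\xi^2$. Therefore
\[
\sqrt3\,|\bE\xi^2|\le|\bE(\xi'-\xi)(\xi'+\xi)|\le4\kappa\sqrt{2l/m}.
\]
Since $32\pi/405<1/4$, we get $|\bE\xi^2|\le\kappa/2$. The covariance matrix in question has eigenvalues $(\kappa\pm|\bE\xi^2|)/2$.
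\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
We may assume $\y\not\equiv0$. Put $\beta=\ln(2/\eta)$ and $k=\lceil9\beta\rceil$. Since $\beta\sqrt\eta\le2\sqrt2/e$ and $\eta\le1/4$, we have $k\le10/\sqrt\eta$. Let $h$ be the sum of the $k$ largest eigenvalues of $\Gamma_m$, or of all of them if there are fewer than $k$.

\emph{Step 1: $h\le40\hk$ with probability at least $1-\eta$.} If $w_1\le1/\nu$ in Lemma \ref{lem:ball}, concavity of the logarithm gives $\prod_i(1+\frac32Tw_i)\ge(3T/(2\nu))^\nu$. For each of the pairs
\[
(\nu,T)=(2,\,4\eta^{-1}),\qquad(4/3,\,5\eta^{-3/2}),\qquad(1,\,6\eta^{-2}),
\]
this is at least $9/\eta^2$. Taking $\epsilon=1/T$, we obtain for these pairs
\begin{equation}\label{eq:three}
w_1\le1/\nu\quad\Longrightarrow\quad\bP\big(\mu\ge T\tr(P\hS)\big)\le e\Big(\frac\eta3+\frac{\eta^8}{256}\Big)\le\eta .
\end{equation}
The three cases below depend only on the law of $\y$, so \eqref{eq:three} is used once.

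Suppose first that $h>2\|\Gamma_m\|$. Let $P$ be the projection onto the leading eigenvectors that define $h$. Then $\mu=h$ and $w_1\le1/2$. With probability at least $1-\eta$, we have $h\le4k\|\hS\|/\eta\le40\hk$.

Otherwise $h\le4\kappa$ by Lemma \ref{lem:peak}. Take a maximizer $(\omega,a)$ from that lemma, and write $a^*d_t(\omega)=z^*Y_t$ with a unit vector $z\in\mathbb C^{pm}$. Let $P=\operatorname{Re}(zz^*)$. Then $\mu=\kappa$ and $\tr(P\hS)=z^*\hS z$.
\begin{itemize}
\item If $|\sin\omega|>90/m$, then $w_1\le3/4$ by Lemmas \ref{lem:ball}(a) and \ref{lem:peak}. With probability at least $1-\eta$, we have $h\le20\|\hS\|\eta^{-3/2}$.
\item If $|\sin\omega|\le90/m$, then $z^*\hS z\le\hat J$. With probability at least $1-\eta$, we have $h\le24\hat J\eta^{-2}$.
\end{itemize}

\emph{Step 2: splitting $\Gamma_m$.} We construct $\Gamma_m=\Delta_1+\Delta_2$ with $\Delta_i\succeq0$ and $\tr\Delta_2\le8h$, such that $\|\Delta_1\|_F\le2\|\hS\|_F$ with probability at least $1-\eta$. If $\tr\Gamma_m\le8h$, take $\Delta_1=0$. Otherwise choose $\vartheta>0$ with $\tr(\Gamma_m-\vartheta I)_+=8h$, and let
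\[
\Delta_1=\min\{\Gamma_m,\vartheta\},\qquad P=\Delta_1/\vartheta .
\]
Then $P\preceq I$ and $\mu\ge8h$. By Lemma \ref{lem:ball}(a), $w_1+\dots+w_k\le1/8$. Hence $w_i\le1/(8k)$ for $i>k$, and $\sum_{i>k}w_i\ge7/8$.

Take $T=12\beta\le6/\eta^2$. For $i>k$ we have $\frac32Tw_i\le1/4$, and $\ln(1+y)\ge8y/9$ on $[0,1/4]$. Thus
\[
\frac12\sum_i\ln\big(1+\tfrac32Tw_i\big)\ge\frac12\cdot\frac89\cdot18\beta\cdot\frac78=7\beta .
\]
Lemma \ref{lem:ball}(b) now gives
\[
\bP\big(\tr(P\hS)\le\mu/2\big)\le e^{6\beta}\big(e^{-7\beta}+\eta^8/256\big)=\eta/2+\eta^2/4\le\eta .
\]
Outside this event,
\[
\|\Delta_1\|_F^2\le\tr(\Delta_1\Gamma_m)=\vartheta\mu\le2\tr(\Delta_1\hS)\le2\|\Delta_1\|_F\|\hS\|_F .
\]

\emph{Step 3: the whole record.} The matrix $\Gamma_n$ is a leading principal submatrix of $\Gamma_{2m}$, and $\Gamma_{2m}\preceq2\diag(\Gamma_m,\Gamma_m)$. Let $\Lambda_i$ be the corresponding submatrix of $2\diag(\Delta_i,\Delta_i)$. On the events of Steps 1 and 2,
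\[
\|\Lambda_1\|_F^2\le32\|\hS\|_F^2\le32N\hat V,\qquad\tr\Lambda_2\le32h\le1280\hk,\qquad\|\Gamma_n\|\le2h\le80\hk .
\]
Finally, $m\,\bE\|\y(0)\|^2=\tr\Gamma_m\le\sqrt{pm}\,\|\Delta_1\|_F+8h\le m\hat\sigma$.
\end{proof}

In the remaining proofs, $d(\omega)=n^{-1/2}\sum_{t=0}^N\y(t)e^{-i\omega t}$, and $\langle\cdot\rangle$ is the average over $\omega\in[0,2\pi]$. The $c_k$ are the Fourier coefficients of $dd^*$, so $S=\langle\|d\|^4\rangle$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Pad the data with zeros, and sum $Y_tY_t^T/n$ over all $t\in\mathbb Z$. The result is the block Toeplitz matrix $(c_{i-j})_{0\le i,j<m}$. Hence $\hS\preceq2(c_{i-j})_{0\le i,j<m}$, and
\[
\|\hS\|\le2\max_\omega\|d(\omega)\|^2,\qquad\hat V\le4S .
\]
Write $d=\sum_kH_kd^{(k)}$, where $d^{(k)}(\omega)=n^{-1/2}\sum_{t=0}^N\bv(t-k)e^{-i\omega t}$. The $d^{(k)}$ are identically distributed, and $\sum_k\|H_k\|_F<\infty$. By Minkowski's inequality, it suffices to bound the second moments of the supremum norm and of the $L^4$ norm of $d^{(0)}$.

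For independent random signs $\epsilon_t$, the Salem--Zygmund inequality \cite[Ch.~6]{Kahane} gives $\bE\max_\omega|\sum_{t<n}\epsilon_ta_te^{-i\omega t}|^2\le C\ln n\sum_t|a_t|^2$, with an absolute constant $C$. Symmetrizing each coordinate of $\bv$ yields $\bE\max_\omega\|d^{(0)}\|^2\le4Cn_v\ln n$.

The Fourier coefficients of $\|d^{(0)}\|^2$ are $n^{-1}\sum_t\bv(t)^T\bv(t+k)$. The one with $k=0$ is nonnegative with mean $n_v$. Each of the others has second moment at most $n_v/n$. Hence $\bE\langle\|d^{(0)}\|^4\rangle^{1/2}\le n_v+\sqrt{2n_v}$. We conclude that $\|\hS\|=O_\bP(\ln n)$ and $\hat V=O_\bP(1)$.

Modulo $2\pi$, the frequencies defining $\hat J$ lie in two intervals of length $300/m$. On such an interval $\mathcal I$,
\[
\max_{\mathcal I}\|d_t\|^2\le\frac1{|\mathcal I|}\int_{\mathcal I}\|d_t\|^2+2\int_{\mathcal I}\|d_t\|\,\|\partial_\omega d_t\| .
\]
With $C_y=(\sum_k\|H_k\|_F)^2$, we have $\bE\|d_t\|^2\le C_y$ and $\bE\|\partial_\omega d_t\|^2\le m^2C_y$. Thus $\bE\hat J\le1202\,C_y$. By Young's inequality,
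\begin{equation}\label{eq:kappa}
\hk=O_\bP(\eta^{-2}+\eta^{-3/2}\ln n)=O_\bP(\eta^{-2}+\ln^4n).
\end{equation}
Condition \eqref{eq:size} then gives $\hat\sigma=O_\bP(1)$.

The chosen $\lambda$ satisfies $s\le1$ and $s\le\chi s^\alpha=x/\lambda=\chi^{2/q}(x/N)^{1-2/q}$. This quantity is at least $N^{-1/2}$, so it dominates $(\ln^4n)/N$ up to a constant. Substituting in \eqref{eq:eps}, and using $\hat u_\pi\le\lambda\sup_f\hat\varepsilon(f)$, proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an admissible system has generalization error $\cL_1(f)$, and the law $\bP_1$ of its data satisfies $\bP_1\ge2\delta\,\bP_0$. Since $\bP_1(U<\cL_1(f))\le\delta$, we then have $\bP_0(U<\cL_1(f))\le1/2$. We construct one such system for each term, and use the one that gives the larger term. Below, $\y$, $H_k$ and $\Gamma_n$ refer to $\bP_0$.

\emph{A slow hidden mode.} Let $a$ be a unit vector with $\|\bar Wa\|=\|\bar W\|$, and let $\epsilon=\phi/(8n\delta^2)$. Add $\sqrt\epsilon\,a\,\xi(t)$ to $\y(t)$, where $\xi$ is an independent stationary Gaussian autoregression of order one, with unit variance and pole $r<1$. The sum is the output of a Gaussian LTI system, and its data covariance $\Gamma^{(r)}$ satisfies $\Gamma^{(r)}\succeq\Gamma_n$. Hence
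\[
\frac{d\bP_1}{d\bP_0}\ge\Big(\frac{\det\Gamma_n}{\det\Gamma^{(r)}}\Big)^{1/2}.
\]
As $r\to1$, the difference $\Gamma^{(r)}-\Gamma_n$ tends to a rank-one matrix of trace $n\epsilon$. The limit of $\det\Gamma^{(r)}/\det\Gamma_n$ is therefore at most $1+n\epsilon/\phi<1/(4\delta^2)$. Also, $\cL_1(f)\to\cL_0(f)+\epsilon\|\bar W\|^2$. For $r$ close to $1$ we thus have $\bP_1\ge2\delta\bP_0$ and
\[
\cL_1(f)\ge\cL_0(f)+\frac{\phi\|\bar W\|^2}{16n\delta^2}.
\]
If $\ln(1/\delta)>n$, then $1/(n\delta^2)\ge1$ and the theorem follows. Assume now that $\ln(1/\delta)\le n$.

\emph{Rare large shocks.} We adapt the classical construction for independent data \cite{Bahadur,Devroye}. Let
\[
\nu=\frac{\ln(1/\delta)}{8n}\le\frac18,\qquad\epsilon=c_0\min\big\{1,\chi^{2/q}(8\nu)^{1-2/q}\big\},
\]
where $0<c_0\le1/320$ is fixed so that $c_0\sum_kk\|H_k\|_F^2\le\phi$. Replace the Gaussian noise $\bv(t)$ by $\bv(t)+\sqrt{\epsilon/\nu}\,\iota(t)\bv'(t)$. Here $\bv'$ is an independent copy of $\bv$, and the $\iota(t)$ are independent Bernoulli variables with mean $\nu$, independent of both.

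The new noise has covariance $(1+\epsilon)I$, so $\cL_1(f)=(1+\epsilon)\cL_0(f)$. Note that $\cL_0(f)\ge\phi>0$. In every direction, the standardized $q$th moment of the new noise is at most
\[
3\big(1-\nu+\nu(1+\epsilon/\nu)^{q/2}\big)\le3(1+\nu)+6\epsilon^{q/2}\nu^{-\alpha}\le\tfrac{27}8+48c_0\chi\le\chi .
\]
The new system is therefore admissible.

The event $\iota(0)=\dots=\iota(N)=0$ has probability $(1-\nu)^n\ge e^{-2\nu n}=\delta^{1/4}$. Conditionally on it, the data are the original Gaussian data plus an independent centered vector $\Xi$ caused by earlier shocks. We have $\bE\|\Xi\|^2\le\epsilon\sum_kk\|H_k\|_F^2\le\phi$. By Jensen's inequality, the conditional likelihood ratio at any point $y$ is
\[
\bE\exp\big(\Xi^T\Gamma_n^{-1}y-\tfrac12\Xi^T\Gamma_n^{-1}\Xi\big)\ge e^{-1/2}\ge\tfrac12 .
\]
Thus $\bP_1\ge\frac12\delta^{1/4}\bP_0\ge2\delta\bP_0$, because $\delta\le1/8$. Since $n\le2N$, the theorem follows.
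\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
For Gaussian data, $\bE e^{-\lambda\hL(f)}=\det(I+2sQ_f)^{-1/2}$. For $y\ge0$ we have $y^2-\frac43y^3\le y-\frac12\ln(1+2y)\le y^2$. Together with \eqref{eq:bias}, this gives
\begin{equation}\label{eq:sand}
s^2\|Q_f\|_F^2\big(1-\tfrac43s\|Q_f\|\big)-2sGD\sigma\le\psi(f)\le s^2\|Q_f\|_F^2+2sGD\sigma .
\end{equation}

\emph{Part 1.} Let $K=\|\Gamma_n\|$ and $g_k=\bE c_k=(1-|k|/n)\gamma_k$. Isserlis' formula gives $\bE\|d\|^4=\|\bE dd^*\|_\circ^2+\|\bE dd^T\|_F^2$. By Parseval's identity,
\begin{equation}\label{eq:ES}
\bE S=\sum_{|k|<n}\|g_k\|_\circ^2+\big\langle\|\bE\,dd^T\|_F^2\big\rangle .
\end{equation}
As a function of the data, $S$ satisfies $\|\nabla S\|^2\le16\langle\|d\|^6\rangle/n$, by the Cauchy--Schwarz inequality and Parseval's identity. Since $\bE\|d\|^2\le pK$, the Gaussian Poincar\'e inequality and \eqref{eq:gmom} give $\Var S\le240p^3K^4/n$.

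A quadratic form in the data with matrix $B$ has variance at most $2K^2\|B\|_F^2$. Each entry of $c_k$ thus has variance at most $2K^2/n$, and $\Var\tr c_k\le2pK^2/n$. Hence $\bE\|c_k-g_k\|_\circ^2\le4p^2K^2/n$.

By Lemma \ref{lem:cov} and the inequalities of Chebyshev and Markov, with probability at least $1-4\eta$,
\[
K\le\bar\kappa,\qquad\sigma\le\hat\sigma,\qquad\bE S\le S+\frac{16p^2\bar\kappa^2}{\sqrt{n\eta}},\qquad\sum_{|k|\le b}\|c_k-g_k\|_\circ^2\le\hat e^2 .
\]
On this event $\sum_{|k|\le b}\|g_k\|_\circ^2\ge S_b-2\hat e\sqrt{S_b}$, so \eqref{eq:ES} yields $\sum_{b<|k|<n}\|g_k\|_F^2\le\hat t$.

The first block column of $\Gamma_n$ has squared Frobenius norm at most $pK^2$, so $\sum_{|k|<n}\|\gamma_k\|_F^2\le2pK^2$. In particular, $\sum_{|k|\le b}\|\gamma_k-g_k\|_F^2\le2pK^2b^2/n^2\le\hat e^2$. Therefore
\begin{equation}\label{eq:ballF}
\frac{\|\Gamma_n-\tilde\Gamma\|_F^2}n\le\sum_{|k|\le b}\|\gamma_k-c_k\|_F^2+\sum_{b<|k|<n}\|g_k\|_F\|\gamma_k\|_F\le\hat r^2 .
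\end{equation}
It follows that $\|Q_f\|_F\le\|T_f\tilde\Gamma T_f^T\|_F+G^2\sqrt n\,\hat r$. By \eqref{eq:sand}, $\psi(f)\le\hat\psi(f)$ for all $f$ and $\lambda$.

\emph{Part 2.} For an LTI system, $K$ is bounded in $n$ and $\gamma_k$ decays geometrically. The function $\bE\,dd^T$ has at most $2n-1$ nonzero Fourier coefficients, each of norm at most $n^{-1}\sum_k\|\gamma_k\|_F$. The last term of \eqref{eq:ES} is thus $O(1/n)$. With the variance bounds of Part 1, this gives $S_b=O_\bP(1)$ and $S-S_b=O_\bP(n^{-3/8})$.

The estimates $\hat V=O_\bP(1)$ and \eqref{eq:kappa} did not use \eqref{eq:size}. They give $\bar\kappa=O_\bP(\ln^4n)$ and $\hat\sigma=O_\bP(1)$. Hence $\hat r\to0$ in probability. Also, \eqref{eq:ballF} holds with probability tending to one.

Uniformly on $\mathcal F$ we have $\|Q_f\|=O(1)$ and $\|Q_f\|_F^2=O(N)$. Moreover $s\to0$, and $s=o(s^2N)$ because $\lambda\to\infty$. By \eqref{eq:sand}, both $\psi(f)$ and $\hat\psi(f)$ equal $s^2\|Q_f\|_F^2+o_\bP(s^2N)$, uniformly in $f$. Consequently $\hat u^*_\pi-\Psi_\pi=o_\bP(s^2N)$.

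Finally, let $H_{k_0}$ be the first nonzero coefficient of the system. It is also the coefficient of $\bv(t-k_0)$ in $\z_f(t\mid0)$. Hence $\|Q_f\|_F^2\ge(\tr Q_f)^2/(pN)\ge N\|H_{k_0}\|_F^4/p$. For large $N$, $\Psi_\pi$ is therefore at least a positive constant times $s^2N$, which proves the claim.
\end{proof}

\end{document}
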